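\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Prox}{\mathrm{Prox}}

\title{\bf Exactness of the Piecewise Cubic Penalty\\ via A Single Rounding Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Unconstrained binary integer programming (UBIP) can be moved to the unit box by adding a piecewise cubic penalty proposed by Li and Zhou. Their exact penalty theorem asserts that the global minimizers are preserved once the penalty parameter reaches $M/3$, where $M$ is the largest $\ell_\infty$-norm of the gradient on the box. We show that this is false as printed, and prove the theorem for the same penalty and the same objectives with the threshold $4M/7$, which is best possible. The proof rounds a point once and checks the sign of one derivative. It uses neither subdifferentials nor stationary points. We also show that the printed threshold is valid for quadratic objectives, and give a short counting proof of the finite termination of their algorithm APPA under a step-size condition implicit in their analysis.

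\vspace{0.3cm}
\noindent\textbf{Keywords:} UBIP, piecewise cubic penalty, exact penalty theorem, rounding, optimal threshold, finite termination
\end{abstract}

\section{Introduction}
The problem studied here is the unconstrained binary integer program
\begin{equation}\label{UBIP}
\min_{\x\in\R^n}~f(\x),\quad{\rm s.t.}\quad\x\in\{0,1\}^n,\tag{UBIP}
\end{equation}
with $f$ continuously differentiable on a neighbourhood of the box $\B:=[0,1]^n$. Li and Zhou \cite{LZ} write the constraint as $\x\in\B$ and $g(x_1)=\cdots=g(x_n)=0$, where
\begin{equation}\label{def-g}
g(x):=\begin{cases}x^3-3x^2+3x,&x\le1/2,\\ 1-x^3,&x>1/2,\end{cases}
\end{equation}
and then move these equations into the objective with a weight $\lambda$. Their main result \cite[Theorem 2.2]{LZ} states that the set of global minimizers does not change when $\lambda\ge\overline\lambda$, where
\begin{equation}\label{def-M}
\overline\lambda:=\frac M3,\qquad M:=\max_{\x\in\B}\|\nabla f(\x)\|_\infty.
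\end{equation}
The interest of the result is that it asks nothing more of $f$ and that its threshold does not involve the unknown solutions. The constant $1/3$ is too small, however, so the literal statement cannot be proved. We give a short proof of the statement with the smallest constant for which it is true.

\subsection{Related work}
Proofs of exactness for binary constraints are mostly of two kinds: stationarity arguments and comparison arguments. Table \ref{tab} lists those closest to this paper.

Stationarity arguments show that no fractional point satisfies the first-order conditions of the penalty model. The proof in \cite{LZ} is of this kind. It combines the limiting subdifferential $\partial g$, the normal cone of $\B$, a sum rule and the generalized Fermat rule with the claim \cite[(1.5)]{LZ} that $|\nu|\ge3$ for all $\nu\in\partial g(x)$ and $x\in[0,1]$. That claim is the source of the wrong constant, since these values of $|\nu|$ fill the interval $[3/4,3]$. Zhou, Li, Zhang and Luo \cite[Theorem 3.2]{ZLZL} carry out the same argument for a class of sharp-peak functions. Applied to $g$, their theorem gives exactness for $\lambda>4M/3$.

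Comparison arguments produce a binary point that is better than a given fractional one. One way is to make the penalized objective concave. This goes back to Raghavachari \cite{Rag}; see also \cite[Section 3]{EXPP}, and \cite{HG} for a condition on the diagonal of a quadratic objective. The other way is to pass to a nearest feasible point. This is the idea of Clarke's exact penalty principle \cite[Proposition 2.4.3]{Clarke} and of its error bound versions \cite{Ye}, \cite[Section 4]{EXPP}. Yuan and Ghanem \cite[Lemmas 2 and 3]{YG} use nearest-vertex rounding in this manner for a different binary penalty, and theirs is the closest precedent for our proof. Both comparison ideas are borrowed from this literature. What we add is their use for $g$, a rule for breaking ties that covers the threshold itself, and the optimal constants.

\begin{table}[!t]
\centering
\renewcommand{\arraystretch}{1.1}
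\caption{Arguments for the exactness of penalties for binary constraints.}\label{tab}
\begin{tabular}{lll}\hline
Methods&References&Requirements\\\hline
\multicolumn{3}{c}{Stationarity arguments}\\\hline
Piecewise cubic&\cite{LZ}&$\lambda\ge M/3$ (insufficient, see Example \ref{ex})\\
Sharp-peak, applied to $g$&\cite{ZLZL}&$\lambda>4M/3$\\\hline
\multicolumn{3}{c}{Comparison arguments}\\\hline
Concavity&\cite{HG,EXPP,Rag}&an upper bound on the curvature of $f$\\
Nearest feasible point&\cite{Clarke,EXPP,Ye,YG}&an error bound, $\lambda$ strictly above a threshold\\
Rounding with downhill ties&This paper&$\lambda\ge4M/7$ (optimal for $g$)\\\hline
\end{tabular}
\end{table}

\subsection{Contribution and organization}
The paper contains three results, and none of the proofs relies on a statement from the works above.

\textit{1) A short proof of the exact penalty theorem.} Theorem \ref{main} gives exactness for every positive $\lambda\ge4M/7$. Its proof consists of a factorization of the cubic and the sign of a derivative along one segment.

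\textit{2) The optimal thresholds.} Example \ref{ex} shows that no constant below $4/7$ works, so Theorem \ref{main} is the strongest true statement of the form given in \cite{LZ}. For quadratic objectives the printed constant $1/3$ is correct and optimal (Theorem \ref{quad}).

\textit{3) Finite termination by counting.} Theorem \ref{alg} shows that the iterates of the algorithm in \cite{LZ} become binary and then move a bounded number of times. It needs a lower bound on the initial step size, which is used but not stated in \cite{LZ}.

Section \ref{sec2} treats the penalty model and Section \ref{sec3} the algorithm. A reader interested only in the main theorem needs identity \eqref{id1} and the proof of Theorem \ref{main}.

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, and $\nabla_if$ and $\nabla^2_{ii}f$ for the first and second partial derivatives in $x_i$. A point of $\B\setminus\{0,1\}^n$ is called fractional. All that we need about $g$ is contained in the following lemma.

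\begin{lemma}\label{lem-g}
For $x\in[0,1]$ and $t:=\min\{x,1-x\}$,
\begin{align}
g(x)&=\tfrac74\,t+t\left(\tfrac12-t\right)\left(\tfrac52-t\right),\label{id1}\\
g(x)&=3x(1-x)+t^3.\label{id2}
\end{align}
In particular $g(x)\ge\frac74t$, with strict inequality unless $x\in\{0,\frac12,1\}$.
\end{lemma}
\begin{proof}
Each branch of \eqref{def-g} equals $1-(1-t)^3=3t-3t^2+t^3$. Both right-hand sides expand to this polynomial, the second because $x(1-x)=t(1-t)$. The last claim follows from \eqref{id1} and $0\le t\le1/2$.
\end{proof}

\section{Exact Penalty Theory}\label{sec2}
The penalty model of \cite{LZ} is
\begin{equation}\label{pen}
\min_{\x\in\B}~F(\x;\lambda):=f(\x)+\lambda p(\x),\qquad\text{with}\quad\lambda>0\quad\text{and}\quad p(\x):=\sum_{i=1}^ng(x_i).
\end{equation}
We call it exact if it has the same global minimizers as \eqref{UBIP}. The requirement $\lambda>0$ adds something to the thresholds below only when $M=0$. In that case $f$ is constant on $\B$, and exactness clearly fails at $\lambda=0$.

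We first determine how small a threshold can be hoped for.

\begin{example}\label{ex}
For $q>1$, take the continuously differentiable convex function
\[
f(\x)=\sum_{i=1}^n|2x_i-1|^q,\qquad\text{for which}\quad M=2q.
\]
(A one-variable version appears in \cite[Example 3.1]{ZLZL}, with other penalties.) At every binary point $F=n$, whereas at the centre of $\B$ we have $F=n\lambda g(1/2)=7n\lambda/8$. Hence, if $\lambda<8/7$, no binary point solves \eqref{pen}.
\begin{itemize}
\item For $q=3/2$ we have $\overline\lambda=1$, so every $\lambda\in[1,8/7)$ contradicts \cite[Theorem 2.2]{LZ}.
\item For any $c\in(0,4/7)$, choose $1<q<4/(7c)$. Then $\lambda=cM<8/7$, and \eqref{pen} is not exact.
\end{itemize}
\end{example}

The constant $4/7$ itself suffices.

\begin{theorem}[Exact Penalty Theorem]\label{main}
If $\lambda\ge4M/7$, then problems \eqref{UBIP} and \eqref{pen} have the same global minimizers.
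\end{theorem}
\begin{proof}
Since $F=f$ on $\{0,1\}^n$, it is enough to find, for each fractional $\x$, a binary point with a strictly smaller value of $F$. Round each $x_i$ to the nearer of $0$ and $1$. If $x_i=1/2$, round downhill: to $0$ when $\nabla_if(\x)\ge0$, and to $1$ otherwise. Call the result $\x+\dd$, and set
\[
\varphi(s):=f(\x+s\dd)+(1-s)\lambda p(\x),\qquad\text{so that}\qquad
\varphi'(s)=\sum_{i=1}^n\Big[d_i\nabla_if(\x+s\dd)-\lambda g(x_i)\Big].
\]
For $s\in[0,1]$ every bracket is nonpositive, because \eqref{id1} gives
\[
d_i\nabla_if(\x+s\dd)\le M|d_i|\le\tfrac74\lambda|d_i|\le\lambda g(x_i).
\]
At $s=0$, any bracket with $0<x_i<1$ is negative: if $x_i\ne1/2$ the last inequality is strict, and if $x_i=1/2$ then $d_i\nabla_if(\x)\le0<\lambda g(x_i)$. Thus $\varphi'\le0$ on $[0,1]$ and $\varphi'(0)<0$, whence $F(\x+\dd;\lambda)=\varphi(1)<\varphi(0)=F(\x;\lambda)$.
\end{proof}

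\begin{remark}
We compare Theorem \ref{main} with the earlier results.

Equivalently, the theorem of \cite{LZ} holds for all positive $\lambda\ge\overline\lambda$ once $g$ is multiplied by $12/7$, and no smaller factor will do.

The stationarity argument proves more than exactness requires, and for that reason it cannot get below $4M/3$. For $n=1$, $f(x)=-x$ and any $\lambda\in(1/3,4/3)$, the derivative $-1+3\lambda(1-x)^2$ of $F$ vanishes at a point of $(0,1/2)$. Rounding is unaffected by such points.

The proof above is a direct form of the classical nearest-point comparison. One could instead read \eqref{id1} as an $\ell_1$ error bound, estimate the $\ell_1$ Lipschitz constant of $f$, and apply Clarke's principle. The function $\varphi$ merges these three steps. This is a modest saving in length, but it also reaches $\lambda=4M/7$, which no argument using only the Lipschitz constant can do. Indeed, $f(x)=|2x-1|$ has Lipschitz constant $2$, and at $\lambda=8/7$ the point $1/2$ has the same value of $F$ as $0$ and $1$. The downhill rule is the place where differentiability is needed.
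\end{remark}

The second identity of Lemma \ref{lem-g} compares $p$ with the classical concave penalty $\sum_ix_i(1-x_i)$. We use it to recover the printed threshold for quadratic objectives, and again in Section \ref{sec3}.

\begin{lemma}\label{concave}
Let $\lambda>0$, and let $h$ be twice continuously differentiable with $\nabla^2_{ii}h\le6\lambda$ on $\B$ for all $i$. Then the global minimizers of $h+\lambda p$ over $\B$ are exactly those of $h$ over $\{0,1\}^n$.
\end{lemma}
\begin{proof}
The function $H(\x):=h(\x)+3\lambda\sum_ix_i(1-x_i)$ is concave in each variable on $\B$. Starting at a fractional $\x$, we can therefore move the coordinates to endpoints, one at a time, without increasing $H$. The resulting binary point $\z$ satisfies
\[
h(\z)+\lambda p(\z)=h(\z)=H(\z)\le H(\x)<h(\x)+\lambda p(\x),
\]
where the strict inequality comes from \eqref{id2}.
\end{proof}

\begin{theorem}\label{quad}
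If $f$ is a polynomial of degree at most two in each variable and $\lambda\ge M/3$, then \eqref{pen} is exact. The constant $1/3$ is optimal for this class.
\end{theorem}
\begin{proof}
As a function of $x_i\in[0,1]$, the derivative $\nabla_if$ is affine with values in $[-M,M]$. Its slope is therefore at most $2M\le6\lambda$, and Lemma \ref{concave} applies with $h=f$. For optimality, take $q=2$ in Example \ref{ex}, so that $M=4$. At $\x=(t,0,\ldots,0)$ we have $F=n+(3\lambda-4)t+O(t^2)$, which is less than $n$ for small $t>0$ whenever $\lambda<M/3$.
\end{proof}

\section{Algorithm and convergence}\label{sec3}
We turn to the adaptive proximal point algorithm (APPA) of \cite{LZ}, restated as Algorithm \ref{appa}. For $\tau,\lambda>0$ and $\y\in\R^n$, let
\[
\Prox^{\B}_{\tau\lambda p}(\y):=\operatorname*{argmin}_{\z\in\B}~\frac1{2\tau}\|\z-\y\|^2+\lambda p(\z).
\]
This set is nonempty because $p$ is continuous. In the terminology of \cite{LZ}, a point $\x$ is P-stationary for \eqref{pen} with parameter $\tau$ if $\x\in\Prox^{\B}_{\tau\lambda p}(\x-\tau\nabla f(\x))$. Lemma \ref{concave} with $h(\z)=\|\z-\y\|^2/(2\tau)$ gives
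\begin{equation}\label{prox-bin}
\Prox^{\B}_{\tau\lambda p}(\y)\subseteq\{0,1\}^n\qquad\text{whenever}\quad6\tau\lambda\ge1.
\end{equation}
This inclusion is also visible in the closed form that \cite[Lemma 1.1]{LZ} obtains by case analysis.

\begin{algorithm}[!ht]
\textbf{Input} $\x^0\in\B$; $\lambda_0,\eta,\sigma,\theta>0$; $\alpha,\varepsilon\in(0,1)$; $\pi>1$; an integer $k_0\ge1$.

\For{$k=0,1,2,\ldots$}{
Try $\tau_k=\eta,\eta\alpha,\eta\alpha^2,\ldots$, each time picking $\x^{k+1}\in\Prox^{\B}_{\tau_k\lambda_kp}(\x^k-\tau_k\nabla f(\x^k))$, until
\begin{equation}\label{descent}
F(\x^{k+1};\lambda_k)\le F(\x^k;\lambda_k)-(\sigma/2)\|\x^{k+1}-\x^k\|^2.
\end{equation}

Stop if $\x^k$ is binary and $\|\x^{k+1}-\x^k\|<\varepsilon$.

Put $\lambda_{k+1}=\pi\lambda_k$ if $k_0$ divides $k+1$ and $\lambda_k<\theta$, and $\lambda_{k+1}=\lambda_k$ otherwise.
}
\caption{APPA, due to Li and Zhou \cite{LZ}.}\label{appa}
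\end{algorithm}

\subsection{Convergence analysis}
As in \cite{LZ}, we now assume that $f$ is $L$-strongly smooth on $\B$ for some $L>0$, meaning that
\begin{equation}\label{smooth}
f(\z)\le f(\x)+\langle\nabla f(\x),\z-\x\rangle+(L/2)\|\z-\x\|^2\qquad\text{for all }\x,\z\in\B.
\end{equation}
Let $J$ be the least nonnegative integer with $\lambda_0\pi^J\ge\theta$, and put
\[
K:=k_0J,\qquad\lambda_\infty:=\lambda_0\pi^J,\qquad
\underline\tau:=\min\Big\{\eta,\frac{\alpha}{\sigma+L}\Big\},\qquad
\Delta:=\max_{\{0,1\}^n}f-\min_{\{0,1\}^n}f.
\]
The update rule gives $\lambda_k=\lambda_\infty\ge\theta$ for all $k\ge K$.

\begin{theorem}\label{alg}
Suppose that \eqref{smooth} holds and that $6\theta\underline\tau\ge1$.
\begin{itemize}
\item[1)] If the stopping test is omitted, the sequence $\{\x^k\}$ is eventually constant. Its limit is a binary P-stationary point of \eqref{pen} for $\lambda=\lambda_\infty$, with a parameter $\tau\ge\underline\tau$.
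\item[2)] With the stopping test, APPA halts at some $k\le K+1+2\Delta/\sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
Omit the stopping test, and let $\z$ be a trial point at iteration $k$ with step $\tau$. Comparing $\z$ with $\x^k$ in the proximal problem gives
\[
\langle\nabla f(\x^k),\z-\x^k\rangle+\lambda_k\big(p(\z)-p(\x^k)\big)\le-\frac1{2\tau}\|\z-\x^k\|^2.
\]
By \eqref{smooth}, it follows that $F(\z;\lambda_k)-F(\x^k;\lambda_k)\le\frac12(L-1/\tau)\|\z-\x^k\|^2$. This is the standard descent estimate, also used in \cite{LZ}. It shows that every trial step $\tau\le1/(\sigma+L)$ is accepted, so $\tau_k\ge\underline\tau$.

By \eqref{prox-bin}, $\x^k$ is then binary for all $k>K$. Distinct binary points are at distance at least $1$, so by \eqref{descent} each $k>K$ with $\x^{k+1}\ne\x^k$ lowers $f$ by at least $\sigma/2$. There are thus at most $2\Delta/\sigma$ such indices. At every other $k>K$, the point $\x^k=\x^{k+1}$ is P-stationary with parameter $\tau_k$ and passes the stopping test. Both claims follow.
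\end{proof}

\begin{remark}
The analysis in \cite{LZ} assumes $\theta\ge\overline\lambda+(\sigma+L)/(3\alpha)$. It also uses $\tau_k\ge\alpha/(\sigma+L)$ \cite[Lemma 3.1]{LZ}, which presupposes $\eta\ge\alpha/(\sigma+L)$. These two conditions give $3(\theta-\overline\lambda)\underline\tau\ge1$. Theorem \ref{alg} then applies and yields all the conclusions of \cite[Theorems 3.1 and 3.2]{LZ} with the printed constants, including $\tau\ge1/(3\lambda_\infty-3\overline\lambda)$.

With that choice of $\theta$, some condition on $\eta$ is necessary. Take $n=1$, $f(x)=-4x/3$, $x^0=1/3$, $\lambda_0=\theta=1$, $\alpha=1/2$, $\sigma=L=1/4$ and $\eta=1/60$. Then $\overline\lambda+(\sigma+L)/(3\alpha)=7/9\le\theta$. The function $F=f+g$ has $F'(1/3)=0$, satisfies $F''\ge-6$ on $(0,1/2)$, and is $(13/3)$-Lipschitz on $[0,1]$. Using the first two facts for $z\le1/2$ and the third for $z>1/2$, where $z-1/3>1/6$, we obtain
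\[
F(z)-F(1/3)\ge-26\,(z-1/3)^2\qquad\text{for all }z\in[0,1].
\]
Since $f$ is linear, the first trial step minimizes $F(z)+30(z-1/3)^2$, and so returns $1/3$. Hence $x^k=1/3$ for all $k$, and APPA never stops.
\end{remark}

\section{Conclusion}
The piecewise cubic penalty is exact because rounding a coordinate through a distance $t$ raises $f$ by at most $Mt$ and removes a penalty of at least $7\lambda t/4$. With ties rounded downhill, this gives the threshold $4M/7$, endpoint included, and no smaller multiple of $M$ works for all continuously differentiable objectives. The threshold $M/3$ of \cite{LZ} remains valid for quadratic objectives, and the finite termination of APPA holds under the step-size condition implicit in that paper.

\end{document}
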